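\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Dir}{\mathcal{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dv}{div}

\begin{document}

\title{On the fastest coordinate walk in a convex body}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A coordinate walk on a convex body $K\subset\R^n$ is a Markov chain that is
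reversible with respect to the uniform distribution and changes at most one
coordinate per step. For every $K$, we determine the mixing time from a warm
start of the fastest coordinate walk, up to polylogarithmic factors. It is
$\max_{\pm}\Var(\sum_i\pm s_iX_i)$, where $X$ is uniform on $K$ and $1/s_i$ is
the mean length of a chord in direction $i$. For a suitable choice of $n$
weights, this time is attained by a variant of coordinate Hit-and-Run that uses
the normal to the nearest part of the boundary to select its coordinate. If $K$
contains the cube $[-1,1]^n$ and lies in $[-R,R]^n$, the variant with equal
weights comes within $\epsilon$ of uniform from an $M$-warm start in
$O(n^2R^2\ln(M/\epsilon))$ steps. For $R\ge2$, no coordinate walk has a better
worst-case dependence on $n$ and $R$, and coordinate Hit-and-Run itself can need
$\Omega(n^3R^2)$ steps. We also prove the sharp $\ell_0$-isoperimetric inequality
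for convex bodies conjectured by Fernandez.
\end{abstract}

\section{Introduction}

\subsection{Background}
Since the work of Dyer, Frieze and Kannan~\cite{DFK}, the standard way to sample
from the uniform distribution $\pi_K$ on a convex body $K\subset\R^n$ has been to
run a random walk inside it. The simplest walks change one coordinate at a time.
Such a step is cheap: in a polytope with $m$ facets it takes $O(m)$ operations,
against $O(mn)$ for a step in a general direction. The best known example is
\emph{coordinate Hit-and-Run} (CHR), or the Gibbs sampler. It picks an axis
uniformly at random and moves to a uniform point of the chord through the current
point parallel to that axis.

Call a distribution \emph{$M$-warm} if its density with respect to $\pi_K$ is at
most $M$. For a walk $P$, let $T_P(M,\epsilon)$ be the least number of steps that
brings every $M$-warm start within total variation distance $\epsilon$ of $\pi_K$.
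The first polynomial bounds for CHR are due to Laddha and Vempala~\cite{LaV} and
to Narayanan and Srivastava~\cite{NS}. The latter proved the bound
$\tilde O(n^7R^4M^4/\epsilon^4)$ when $B_\infty\subseteq K\subseteq RB_\infty$,
where $B_\infty=[-1,1]^n$. Narayanan, Rajaraman and Srivastava~\cite{NRS} made the
dependence on $M/\epsilon$ logarithmic, and Fernandez~\cite{Fer} lowered the power
of $n$. Kook and Vempala~\cite{KV} proved the bound $O(n^3C_P\ln(M/\epsilon))$ for
bodies containing a Euclidean unit ball, where $C_P$ is the Poincar\'e constant of
$\pi_K$. In the setting of~\cite{NS} this is $O(n^4R^2\ln(M/\epsilon))$.

Narayanan and Srivastava point out that CHR is most useful when the axes have a
meaning, so that one does not want to round the body by a general linear map.
Suppose then that the body and the axes are both given. How many coordinate moves
are needed to sample from this particular body? Which geometric quantity decides
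the answer, and is CHR the right walk to use?

\subsection{Our contribution}
We answer these questions for reversible walks from a warm start. A
\emph{coordinate walk} on $K$ is any Markov chain that is reversible with respect
to $\pi_K$ and changes at most one coordinate in each step. It may depend on $K$
in an arbitrary way. Throughout, $n\ge2$, $M\ge1$ and $0<\epsilon<1/2$. Let
$K|e_i^\perp$ be the projection of $K$ along the $i$th axis, let $X\sim\pi_K$, and
put
\[
 s_i=s_i(K):=\frac{\vol_{n-1}(K|e_i^\perp)}{\vol(K)},\qquad
 \tau(K):=\max_{\xi\in\{-1,1\}^n}\Var\Big(\sum_{i=1}^n\xi_is_iX_i\Big).
\]
Thus $1/s_i$ is the mean length of a chord in direction $i$.

We also define a particular coordinate walk. Given weights $w\in(0,\infty)^n$, let
$\delta_w(x)$ be the distance from $x$ to $\partial K$ in the norm
$\max_i|x_i|/w_i$. From a point $x$, the \emph{guided walk} $\G_w$ selects axis $i$
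with probability
\[
 p_i(x)=\frac12\Big(\frac1n+w_i|\partial_i\delta_w(x)|\Big),
\]
and moves to a point $y$ of the corresponding chord, drawn with density
proportional to $p_i(y)$. In a polytope, it favors the variables that have large
coefficients in the tightest constraint. A step still takes $O(m)$ operations (see
Section~\ref{sec:walk}). Our main result is the following; Theorem~\ref{thm:main}
gives a bound for every choice of weights.

\begin{theorem}\label{thm:instance}
There are universal constants $c,C>0$ such that the following hold for every
convex body $K\subset\R^n$.
\begin{enumerate}
\item[(i)] Every coordinate walk $P$ on $K$ has $T_P(2,1/4)\ge c\,\tau(K)/\ln^2n$.
\item[(ii)] There are weights $w$, depending only on $K$, such that
$T_{\G_w}(M,\epsilon)\le C\,\tau(K)\ln^2(nM/\epsilon)\ln^3(M/\epsilon)$.
\end{enumerate}
\end{theorem}

So, up to logarithms, the only obstacle to fast sampling by a coordinate walk is a
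single linear function. For example, $\tau(K)\le n$ if $K$ is
\emph{unconditional}, that is, invariant under sign changes of the coordinates. If
$K$ contains a Euclidean unit ball and has covariance matrix $\Sigma$, then
$\tau(K)\le n^2\norm{\Sigma}_{\rm op}/4$ (Proposition~\ref{prop:tau}).

The weights in (ii) solve a semidefinite program whose data are $\Sigma$ and the
$s_i$. We do not study the cost of estimating these data. Part (ii) uses the
recently proved Kannan--Lov\'asz--Simonovits (KLS) inequality~\cite{BKL}. Using
Klartag's earlier bound~\cite{Kla} in its place costs one more factor of $\ln n$.

In the setting of~\cite{NS} no tuning is needed, and the extra logarithms
disappear. The next bound is therefore useful from a cold start as well. We write
$\one=(1,\dots,1)$.

\begin{theorem}\label{thm:worst}
If $B_\infty\subseteq K\subseteq RB_\infty$, then
$T_{\G_{\one}}(M,\epsilon)\le Cn^2R^2\ln(M/\epsilon)$. For all $n\ge2$ and $R\ge2$
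there is such a body on which every coordinate walk has $T_P(2,1/4)\ge cn^2R^2$,
and on which CHR, with any fixed probabilities for the axes, has
$T_P(2,1/4)\ge cn^3R^2$.
\end{theorem}

Thus a state-dependent choice of axis can gain a factor of $n$ over CHR.

Our last result is geometric. For a Borel set $A\subseteq K$, let $\partial_0A$ be
the set of points of $K\setminus A$ that differ from a point of $A$ in one
coordinate. Lower bounds on its volume underlie the analyses in~\cite{LaV,NRS,Fer}.

\begin{theorem}\label{thm:iso}
Let $Q$ be an unconditional convex body, and let $K$ be a convex body with
$x_0+rQ\subseteq K\subseteq y_0+RQ$. For every Borel set $A\subseteq K$ with
$0<\pi_K(A)\le1/2$,
\[
 \frac{\vol(\partial_0A)}{\vol(A)}\ge\frac{r}{70\,nR}\,
 \min\Big\{n,\ \ln\frac{e}{\pi_K(A)}\Big\}.
\]
\end{theorem}

Fernandez~\cite[Theorem 1.1]{Fer} proved a bound that is smaller by a factor of
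order $n$, and conjectured this one. His examples~\cite[Theorem 1.6]{Fer} show
that, for $n\ge5$ and $R\ge Cr$, its order cannot be improved either for sets of
constant measure or for exponentially small sets.

\subsection{Technical overview and discussion}
The weakness of CHR can be seen in the tube
$\{x\in RB_\infty:\max_ix_i-\min_ix_i\le2\}$. Progress along the tube is blocked by
the largest and the smallest coordinate, and CHR updates these only once in about
$n$ steps. The guided walk selects one of them with constant probability.

The proof of Theorem~\ref{thm:instance}(ii) starts from an idea of Kook and
Vempala~\cite{KV}: the variance of a function can be bounded by its variation along
chords if one can solve $\dv u=f$ with small derivatives $\partial_iu_i$. They
require $u$ to vanish on the boundary, which is costly. We require only that $u$ be
\emph{tangent} to the boundary. The Neumann problem then supplies a solution whose
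derivatives obey a dimension-free bound. The price is a term at the two ends of
each chord. We work in the inner bodies $K_t=\{\delta_w\ge t\}$, which are weighted
versions of the robust interior of~\cite{NS}. After averaging over $t$, the coarea
formula turns the end terms into exactly the guided part of the Dirichlet form.

It remains to bound $u_i$ at the ends of the chords in direction $i$, knowing only
the \emph{mean} length of these chords. We do this with a trace inequality
(Section~\ref{sec:trace}). Its proof uses optimal transport, in the spirit of the
HWI inequality of Otto and Villani~\cite{OV} and of the trace inequalities of Maggi
and Villani~\cite{MV}. In Section~\ref{sec:flows} we construct $u$, and show that
it is smaller when $f$ lives in a thin boundary layer. Summing over dyadic layers
gives a weak Poincar\'e inequality (Section~\ref{sec:poincare}).

The upper bound of Theorem~\ref{thm:worst} and Theorem~\ref{thm:iso} come from one
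$L^1$ inequality (Section~\ref{sec:conductance}), which does not use KLS. There we
adapt the Knothe map argument that Ascolani, Lavenant and Zanella~\cite{ALZ} gave
for smooth densities. As in~\cite{NRS,Fer}, a layer near the boundary is treated
separately; we do this with a radial vector field. The lower bounds are proved in
Section~\ref{sec:lower}, and the mixing bounds are assembled in
Section~\ref{sec:final}.

The problem of finding the fastest reversible chain on a given graph was studied by
Boyd, Diaconis and Xiao~\cite{BDX}. Fixed selection probabilities for the Gibbs
sampler are optimized in~\cite{CLR,Pow}. State-dependent selection appears in the
tempered Gibbs sampler of Zanella and Roberts~\cite{ZR}, and selection according to
partial derivatives appears in the non-reversible coordinate sampler of Wu and
Robert~\cite{WR}. Our lower bounds do not apply to non-reversible processes, and it
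would be interesting to know how much these can gain. We also leave open the correct
logarithmic factors in Theorem~\ref{thm:instance}.

\section{Preliminaries}

\paragraph{Notation}
The letters $c$ and $C$ stand for positive universal constants that may change from
line to line. Convex bodies are compact and have non-empty interior. Sets and
functions are Borel. An \emph{$i$-chord} is a set $K\cap(x+\R e_i)$, and $\ell_i(x)$
is its length. On the boundary of a convex body $\Omega$, $\nu$ is the outer unit
normal and $\sigma$ is surface measure. If $z^\pm$ are the two ends of the $i$-chord
of $\Omega$ above $z$, then
\begin{equation}\label{eq:ends}
 \int_{\partial\Omega}F\,|\nu_i|\,d\sigma
 =\int_{\Omega|e_i^\perp}\big(F(z^+)+F(z^-)\big)\,dz .
\end{equation}
The Poincar\'e constant $C_P(\Omega)$ is the least number with
$\Var_{\pi_\Omega}g\le C_P(\Omega)\int|\nabla g|^2d\pi_\Omega$ for all $g$ in the
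Sobolev space $H^1(\Omega)$. The known results that we use are stated in
Appendix~\ref{app}.

\subsection{The guided walk}\label{sec:walk}
Fix $w\in(0,\infty)^n$. A \emph{depth} on $K$ is a concave Lipschitz function
$\delta$ that is positive in the interior, vanishes on $\partial K$, and satisfies
$\sum_iw_i|\partial_i\delta|\le1$. We set $\nabla\delta=0$ on $\partial K$ and
wherever $\delta$ is not differentiable. The main example is
\[
 \delta_w(x)=\min_{\norm{v}_2=1}\frac{\max_{y\in K}\ip{y-x,v}}{\sum_iw_i|v_i|}.
\]
At a point of differentiability, its gradient is that of a minimizing affine
function. Hence
\begin{equation}\label{eq:eikonal}
 \textstyle\sum_iw_i|\partial_i\delta_w|=1\quad\text{almost everywhere on $K$.}
\end{equation}
If $B_\infty\subseteq K$ and $w=\one$, another depth is $1-\norm{x}_K$, where
$\norm{x}_K=\inf\{t>0:x\in tK\}$. This one is easier to evaluate when $K$ is given
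by an oracle.

Put $p_i=\frac12(\frac1n+w_i|\partial_i\delta|)$. From $x$, the \emph{walk guided by
$\delta$} selects axis $i$ with probability $p_i(x)$, and stays at $x$ with the
remaining probability. Having selected $i$, it draws a point of the $i$-chord
through $x$ with density proportional to $p_i$. The walk $\G_w$ is the case
$\delta=\delta_w$.

Let $E_ih$ be the $p_i$-weighted average of $h$ on each $i$-chord. The transition
operator $P$ satisfies
\[
 \int g\,Ph\,d\pi_K=\sum_i\int p_i\,(E_ig)(E_ih)\,d\pi_K
 +\int\Big(1-\sum_ip_i\Big)gh\,d\pi_K .
\]
Hence the walk is reversible with respect to $\pi_K$, and $P$ is positive
semidefinite. Its Dirichlet form is
\begin{equation}\label{eq:dirichlet}
 \Dir(h):=\int h\,(h-Ph)\,d\pi_K=\sum_i\int p_i\,(h-E_ih)^2\,d\pi_K .
\end{equation}

To implement $\G_w$ on a polytope $\{x:\ip{a_j,x}\le b_j,\ j\le m\}$, scale the rows
so that $\sum_iw_i|a_{ji}|=1$. Then $\delta_w$ is the least slack, and
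$w_i|\partial_i\delta_w|=w_i|a_{ji}|$ for the row $j$ that attains it. Let
$\delta^*$ be the maximum of $\delta_w$ on the selected chord. It is the value of a
two-variable linear program, which is solved in $O(m)$ operations~\cite{Meg}. The
next point is drawn from a mixture with weights proportional to $\ell_i/n$ and
$2w_i\delta^*$. The first component is uniform on the chord. The second picks $t$
uniformly in $(0,\delta^*)$, and then one of the two points of the chord with
$\delta_w=t$. If the slacks are maintained and the partial sums of the
$w_i|a_{ji}|$ are tabulated, a step takes $O(m)$ arithmetic operations.

\subsection{Chords and the parameter \texorpdfstring{$\tau$}{tau}}
Let $\Sigma$ be the covariance matrix of $\pi_K$.

\begin{proposition}\label{prop:chords}
For each $i$, we have $s_i^2\Sigma_{ii}\ge1/12$, and
$\pi_K(s_i\ell_i\ge y)\le2e^{-y/2}$ for all $y>0$.
\end{proposition}
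\begin{proof}
Fubini's theorem gives $\E[1/\ell_i]=s_i$. Conditioning on the chord and using
Jensen's inequality, we get $\Sigma_{ii}\ge\E[\ell_i^2]/12\ge1/(12s_i^2)$. Next, the
function $g(t)=\pi_K(K-te_i)=\E(1-t/\ell_i)_+$ is log-concave on $[0,\infty)$ by the
Brunn--Minkowski inequality. Since $g(0)=1$ and $g'(0)=-s_i$, we have
$g(t)\le e^{-s_it}$. Finally, $\pi_K(\ell_i\ge2t)\le2g(t)$.
\end{proof}

The mixing time of $\G_w$ will be bounded in terms of
\[
 \lambda(K,w):=\Big(\sum_jw_js_j\Big)\,\norm{D_w\Sigma D_w}_{\rm op},
 \qquad D_w:=\diag\big(\sqrt{s_i/w_i}\big).
\]

\begin{proposition}\label{prop:tau}
(a) For every $w$, $\lambda(K,w)\ge n/12$. (b) For some $w$,
$\lambda(K,w)\le2\tau(K)$. (c) If $K$ is unconditional, then $\tau(K)\le n$. (d) If
$K$ contains a Euclidean unit ball, then $\tau(K)\le n^2\norm{\Sigma}_{\rm op}/4$.
\end{proposition}
\begin{proof}
(a) Choose $i$ with $w_is_i\le\frac1n\sum_jw_js_j$. The $i$th diagonal entry gives
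$\lambda(K,w)\ge ns_i^2\Sigma_{ii}\ge n/12$.

(b) Apply Fact~\ref{f:groth} to the matrix $\Gamma=(s_is_j\Sigma_{ij})$. It gives
$d$ with $\diag(d)\succeq\Gamma$ and $\sum_id_i\le2\tau(K)$. In particular each $d_i$
is positive. For $w_i=d_i/s_i$ we have
$D_w\Sigma D_w=\diag(d)^{-1/2}\,\Gamma\,\diag(d)^{-1/2}\preceq I$.

(c) Here $\Sigma$ is diagonal and $K|e_i^\perp=K\cap e_i^\perp$. So $s_i$ is the
density of $X_i$ at $0$, and $s_i^2\Sigma_{ii}\le1$ by Fact~\ref{f:density}.

(d) We have $\tau(K)\le\norm{\Sigma}_{\rm op}\sum_is_i^2$. By \eqref{eq:ends} and the
triangle inequality, $2\vol(K)(\sum_is_i^2)^{1/2}\le\sigma(\partial K)$. With the
ball centered at the origin,
$\sigma(\partial K)\le\int_{\partial K}\ip{x,\nu}\,d\sigma=n\vol(K)$.
\end{proof}

\subsection{Volume of the inner bodies}
Put $K_t:=\{x\in K:\delta_w(x)\ge t\}$ and $\bar\sigma:=\sigma/\vol(K)$. For
$0\le t<\max\delta_w$, the set $K_t$ is a convex body with boundary
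$\{\delta_w=t\}$. For $F\ge0$, the coarea formula reads
\begin{equation}\label{eq:coarea}
 \int F\,|\partial_i\delta_w|\,d\pi_K
 =\int_0^{\max\delta_w}\!\!\int_{\partial K_t}F\,|\nu_i|\,d\bar\sigma\,dt .
\end{equation}

\begin{proposition}\label{prop:inner}
If $\sum_iw_is_i=1$, then $\pi_K(K\setminus K_t)\le2t$ for all $t\ge0$.
\end{proposition}
\begin{proof}
Take $F=1_{K\setminus K_t}$ in \eqref{eq:coarea}, multiply by $w_i$, and sum over $i$
using \eqref{eq:eikonal}. By \eqref{eq:ends}, each inner integral is at most $2s_i$,
and it vanishes at levels above $t$.
\end{proof}

\section{A trace inequality}\label{sec:trace}
In this section, $\Omega$ is a convex body with $C_P(\Omega)\le1$. Densities and the
$L^2$ norm $\norm{\cdot}$ are taken with respect to $\pi_\Omega$. We write
$\Ent(\rho)=\int\rho\ln\rho\,d\pi_\Omega$ for the entropy, $W_2$ for the quadratic
Wasserstein distance, and $H_\theta=e^{\theta\Delta}$ for the Neumann heat semigroup.

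\begin{lemma}\label{lem:w2}
If $\rho\le M$ is a probability density, then $W_2(\rho,1)\le\ln M+2$.
\end{lemma}
\begin{proof}
Let $\theta=\ln M$. Since $\Ent(\rho)\le\ln M$, Fact~\ref{f:heat}(c) gives
$W_2(\rho,H_\theta\rho)\le\ln M$. For integers $j\ge0$, the Poincar\'e inequality
gives $\Ent(H_{\theta+j}\rho)\le\norm{H_{\theta+j}\rho-1}^2\le e^{-2j}$. Hence
$W_2(H_{\theta+j}\rho,H_{\theta+j+1}\rho)\le e^{-j}$. Now sum over $j$.
\end{proof}

The next lemma bounds the mean square of a function over the ends of the $i$-chords.
It needs no lower bound on the lengths of individual chords.

\begin{lemma}\label{lem:trace}
Let $g\in H^1(\Omega)$ be bounded, and let $L,\omega\ge1$. Then, for each $i$,
\[
 \frac{1}{\vol_{n-1}(\Omega|e_i^\perp)}\int_{\partial\Omega}g^2|\nu_i|\,d\sigma
 \le CL\Big(\omega\norm{g}^2+\omega^{-1}\norm{\nabla g}^2
 +\omega e^{-L}\norm{g}_\infty^2\Big).
\]
\end{lemma}
\begin{proof}
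By dilating and mollifying, we can approximate $g$ in $H^1$ by functions that are
smooth up to the boundary and bounded by $\norm g_\infty$. The trace is continuous on
$H^1$, so we may assume that $g$ is smooth and not identically zero.

Let $a=1/(4s_i(\Omega))$, and let $\Omega^t=\{x:x\pm tae_i\in\Omega\}$ for
$0\le t\le1$. This body is obtained by cutting a length $ta$ from both ends of every
$i$-chord. Hence $\pi_\Omega(\Omega^1)\ge1-2as_i(\Omega)=1/2$. By convexity,
$(1-t)\Omega+t\Omega^1\subseteq\Omega^t$. Define
\[
 Z=\norm g^2+e^{-L}\norm g_\infty^2,\qquad
 \rho=\frac{g^2+e^{-L}\norm g_\infty^2}{Z},\qquad
 \rho_1=\frac{1_{\Omega^1}}{\pi_\Omega(\Omega^1)}.
\]
Then $\rho\le1+e^L$ and $\rho_1\le2$, so Lemma~\ref{lem:w2} gives
$W_2(\rho,\rho_1)\le7L$.

Let $(X,Y)$ be an optimal coupling of $\rho$ and $\rho_1$, and let $\rho_t$ be the
density of $X_t=(1-t)X+tY$. Since entropy is non-negative, Fact~\ref{f:mccann} gives
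$\Ent(\rho_t)\le\Ent(\rho)+t\ln2$. On the other hand $X_t\in\Omega^t$, so Jensen's
inequality gives
\[
 \Ent(\rho_t)-\E\ln\rho(X_t)=\int\rho_t\ln\frac{\rho_t}{\rho}\,d\pi_\Omega
 \ge-\ln\int_{\Omega^t}\rho\,d\pi_\Omega
 \ge\int_{\Omega\setminus\Omega^t}\rho\,d\pi_\Omega .
\]
Combining the two bounds, we obtain
\[
 \int_{\Omega\setminus\Omega^t}\rho\,d\pi_\Omega
 \le t\ln2+\E\big[\ln\rho(X)-\ln\rho(X_t)\big].
\]
Divide by $t$ and let $t\downarrow0$. As $\rho$ is smooth and positive, dominated
convergence and \eqref{eq:ends} give
\[
 \frac{a}{\vol(\Omega)}\int_{\partial\Omega}\rho\,|\nu_i|\,d\sigma
 \le\ln2+\E\ip{\nabla\ln\rho(X),X-Y}
 \le\ln2+7L\Big(\int\frac{|\nabla\rho|^2}{\rho}\,d\pi_\Omega\Big)^{1/2}.
\]
The last integral is at most $4\norm{\nabla g}^2/Z$. Multiplying by $4Z$, we see that
the left side of the lemma is at most $3Z+56L\sqrt Z\,\norm{\nabla g}$. It remains to
use $2\sqrt Z\,\norm{\nabla g}\le\omega Z+\omega^{-1}\norm{\nabla g}^2$.
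\end{proof}

\section{Flows tangent to the boundary}\label{sec:flows}
We first fix a normalization, which stays in force in this section and the next.
Multiplying $w$ by a scalar changes neither $\G_w$ nor $\lambda=\lambda(K,w)$. So we
may assume that $\sum_iw_is_i=1$. Next, multiply both the $i$th coordinate and $w_i$
by $\beta_i>0$. This divides $s_i$ by $\beta_i$, preserves $\lambda$, and maps the
guided walk to the guided walk of the new body. So we may also assume that
\begin{equation}\label{eq:normal}
 s_i/w_i=\Lambda:=2\kappa\lambda\quad\text{for all $i$,}
\end{equation}
where $\kappa$ is the constant in Fact~\ref{f:kls}. Then
$\norm\Sigma_{\rm op}=1/(2\kappa)$. For $t\le1/4$ we have $\pi_K(K_t)\ge1/2$. Hence
the covariance matrix of $K_t$ is at most $2\Sigma$, and $C_P(K_t)\le1$.

Fix $L\ge1$ and $0<t\le1/16$. Norms and inner products now refer to the restriction
of $\pi_K$ to $K_t$, and $H_\theta$ is the Neumann heat semigroup of $K_t$. For
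$\omega\ge1$ and bounded $g\in H^1(K_t)$, put
\[
 N_\omega(g)=\omega\norm g^2+\omega^{-1}\norm{\nabla g}^2
 +\omega e^{-L}\norm g_\infty^2 .
\]
Lemma~\ref{lem:trace}, applied to $K_{t'}\subseteq K_t$, gives
\begin{equation}\label{eq:trace}
 \int_{\partial K_{t'}}g^2|\nu_i|\,d\bar\sigma\le CLs_i\,N_\omega(g)
 \qquad(t\le t'\le1/4).
\end{equation}
Call a set $S\subseteq K_t$ \emph{thin} if $S\subseteq K_t\setminus K_{4t}$. When
$t\ge1/32$, we call every subset of $K_t$ thin. For thin $S$ we have
\begin{equation}\label{eq:thin}
 \int_Sg^2\,d\pi_K\le CLt\,N_\omega(g).
\end{equation}
This is trivial if $t\ge1/32$. Otherwise, multiply \eqref{eq:trace} by $w_i$, sum over
$i$, integrate over $t'\in[t,4t]$, and use \eqref{eq:eikonal} and \eqref{eq:coarea}.

We measure a vector field $u\in H^1(K_t;\R^n)$ on the boundary by the seminorm
\[
 |u|_\partial:=\Big(\sum_i\frac1{s_i}\int_{\partial K_t}u_i^2|\nu_i|\,d\bar\sigma\Big)^{1/2}.
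\]

\begin{lemma}\label{lem:flow}
Let $f:K_t\to[-1,1]$ vanish outside a thin set. There is $u\in H^1(K_t;\R^n)$ such
that $\ip{u,\nu}=0$ on $\partial K_t$, $-\dv u=f-H_Lf$,
$\sum_i\norm{\partial_iu_i}^2\le\norm f^2$, and
\[
 |u|_\partial\le CL\sqrt t\,\ln(1/t)\,\norm f+C\sqrt{L^3ne^{-L}} .
\]
\end{lemma}
\begin{proof}
Take $u=\nabla\phi$, where $\phi=\int_0^LH_\theta f\,d\theta$. The function $\phi$ is
in the domain of the Neumann Laplacian, and $-\Delta\phi=f-H_Lf$ has norm at most
$\norm f$. Fact~\ref{f:heat}(a) therefore gives all the claims except the last.

For the last claim we use the following consequences of the spectral theorem:
\begin{equation}\label{eq:spectral}
 \norm{\nabla H_\theta g}\le\theta^{-1/2}\norm g,\qquad
 \norm{\Delta H_\theta g}\le\theta^{-1}\norm g .
\end{equation}
We first show that $H_\theta f$ quickly becomes small. Let $\theta\le1$, and put
$Y=\norm{H_\theta f}^2=\ip{f,H_{2\theta}f}$. Apply the Cauchy--Schwarz inequality on
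the thin set. Then use \eqref{eq:thin} with $g=H_{2\theta}f$ and
$\omega=\theta^{-1/2}$, followed by \eqref{eq:spectral}. This gives
\[
 Y^2\le\norm f^2\cdot CLt\,\theta^{-1/2}(Y+e^{-L}).
\]
So either $Y\le e^{-L}$, or $Y\le CLt\,\theta^{-1/2}\norm f^2$. Let $\bar f$ be the
mean of $f$ on $K_t$, and put $z(\theta)=\norm{H_\theta f-\bar f}$. We have
$z(\theta)\le\norm{H_\theta f}\le\norm f$, and $z(\theta)\le e^{1-\theta}z(1)$ for
$\theta\ge1$. Thus
\begin{equation}\label{eq:z}
 z(\theta)\le e^{-L/2}+C\norm f\cdot
 \begin{cases}
 1,&0<\theta\le t^2,\\
 \sqrt{Lt}\;\theta^{-1/4},&t^2<\theta\le1,\\
 \sqrt{Lt}\;e^{-\theta},&\theta>1.
 \end{cases}
\end{equation}

Now let $\theta>0$ be arbitrary, and put $\omega=\max\{1,\theta^{-1/2}\}$. Apply
\eqref{eq:trace} to $g=\partial_iH_{2\theta}f$, divide by $s_i$, and sum over $i$.
Using Fact~\ref{f:heat}(a),(b) and \eqref{eq:spectral}, we get
\begin{align*}
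 |\nabla H_{2\theta}f|_\partial^2
 &\le CL\Big(\omega\norm{\nabla H_{2\theta}f}^2
 +\omega^{-1}\norm{\Delta H_{2\theta}f}^2
 +\omega ne^{-L}\norm{\nabla H_{2\theta}f}_\infty^2\Big)\\
 &\le CL\,\omega^3\big(z(\theta)^2+ne^{-L}\big).
\end{align*}
As $\alpha\downarrow0$ we have $H_{2\alpha}f\to f$ in $L^2$. So, by
Fact~\ref{f:heat}(a), the fields $2\int_\alpha^{L/2}\nabla H_{2\theta}f\,d\theta$
converge to $u$ in $H^1$. The triangle inequality now gives
\[
 |u|_\partial\le C\sqrt L\int_0^L\max\{1,\theta^{-3/4}\}
 \Big(z(\theta)+\sqrt{ne^{-L}}\Big)\,d\theta .
\]
In this integral, the terms of \eqref{eq:z} that contain $\norm f$ contribute at most
$C\sqrt t\norm f$, $C\sqrt{Lt}\ln(1/t)\norm f$ and $C\sqrt{Lt}\norm f$ on the three
ranges. The remaining terms contribute at most $CL\sqrt{ne^{-L}}$.
\end{proof}

\section{A weak Poincar\'e inequality for the guided walk}\label{sec:poincare}
We now test a function against the flows of the previous section. Here $\Dir$ is the
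Dirichlet form of $\G_w$.

\begin{lemma}\label{lem:wpi}
For every $h:K\to[0,1]$ and $0<\eta<1/2$,
\[
 \Var_{\pi_K}h\le C\lambda(K,w)\ln^2(n/\eta)\ln^2(1/\eta)\;\Dir(h)+\eta .
\]
\end{lemma}
\begin{proof}
Write $h_i=E_ih$, and define
\[
 \mathcal A=\sum_i\int(h-h_i)^2\,d\pi_K,\qquad
 \mathcal B(t)=\sum_iw_i\int_{\partial K_t}(h-h_i)^2|\nu_i|\,d\bar\sigma .
\]
By \eqref{eq:dirichlet} and \eqref{eq:coarea},
\begin{equation}\label{eq:split}
 2\Dir(h)=\frac{\mathcal A}{n}+\int_0^{\max\delta_w}\mathcal B(t)\,dt .
\end{equation}

Let $u\in H^1(K_t;\R^n)$ satisfy $\ip{u,\nu}=0$ on $\partial K_t$. Since $h_i$ is
bounded and constant on $i$-chords, we have
$\int_{K_t}h_i\,\partial_iu_i\,d\pi_K=\int_{\partial K_t}h_iu_i\nu_i\,d\bar\sigma$.
For smooth $u_i$ this follows by integrating along chords, and it extends to $H^1$ by
density. Using also $\sum_ihu_i\nu_i=0$, we obtain
\[
 \ip{h,\dv u}=\sum_i\ip{h-h_i,\partial_iu_i}
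 -\sum_i\int_{\partial K_t}(h-h_i)\,u_i\nu_i\,d\bar\sigma .
\]
By \eqref{eq:normal} we have $1/w_i=\Lambda/s_i$. So the Cauchy--Schwarz inequality
gives
\begin{equation}\label{eq:dual}
 |\ip{h,\dv u}|\le\sqrt{\mathcal A}\,\Big(\sum_i\norm{\partial_iu_i}^2\Big)^{1/2}
 +\sqrt{\Lambda\mathcal B(t)}\;|u|_\partial .
\end{equation}

We next choose the layers. Let $N=\lceil\log_2(1/\eta)\rceil$. For $0\le k\le N$, let
$b_k$ be the integral of $\mathcal B$ over $[2^{-k-5},2^{-k-4}]$. Choose $t_k$ in this
interval with $t_k\mathcal B(t_k)\le2b_k$. Put $S_0=K_{t_0}$, and
$S_k=K_{t_k}\setminus K_{t_{k-1}}$ for $k\ge1$. Since $t_0\ge1/32$ and
$t_{k-1}\le4t_k$, each $S_k$ is a thin subset of $K_{t_k}$. Let $m_k$ be the mean of
$h$ on $K_{t_k}$, and put
\[
 V_k=\int_{K_{t_k}}(h-m_k)^2\,d\pi_K,\qquad
 y_k=\Big(\int_{S_k}(h-m_k)^2\,d\pi_K\Big)^{1/2}.
\]

Apply Lemma~\ref{lem:flow} on $K_{t_k}$ to $f=(h-m_k)1_{S_k}$, which has norm $y_k$.
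Both $\dv u$ and $h-m_k$ have mean zero on $K_{t_k}$, so
\[
 y_k^2=\ip{h-m_k,f}=-\ip{h,\dv u}+\ip{h-m_k,H_Lf-\bar f}
 \le|\ip{h,\dv u}|+e^{-L}.
\]
Now use \eqref{eq:dual} and $\ln(1/t_k)\le CN$. This gives
\[
 y_k^2\le\Big(\sqrt{\mathcal A}+CLN\sqrt{\Lambda b_k}\Big)y_k
 +C\sqrt{\Lambda b_k}\,\sqrt{L^3ne^{-L}/t_k}+e^{-L}.
\]
By the inequality between arithmetic and geometric means,
\begin{equation}\label{eq:layer}
 y_k^2\le C\big(\mathcal A+L^2N^2\Lambda b_k+2^kL^3ne^{-L}\big).
\end{equation}

It remains to add up the layers. We have $V_0=y_0^2$. For $k\ge1$,
\[
 V_k=V_{k-1}+\pi_K(K_{t_{k-1}})(m_{k-1}-m_k)^2+y_k^2 .
\]
Also $\pi_K(K_{t_{k-1}})(m_{k-1}-m_k)=-\int_{S_k}(h-m_k)\,d\pi_K$. Since
$\pi_K(S_k)\le\pi_K(K_{t_{k-1}})$, the Cauchy--Schwarz inequality shows that the middle
term is at most $y_k^2$. Hence $V_N\le2\sum_ky_k^2$. By Proposition~\ref{prop:inner},
$\Var_{\pi_K}h\le V_N+2t_N\le V_N+\eta/8$. Together with \eqref{eq:split} and
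\eqref{eq:layer}, this gives
\[
 \Var_{\pi_K}h\le C\big(Nn+L^2N^2\Lambda\big)\Dir(h)+C\,2^NL^3ne^{-L}+\eta/8 .
\]
Take $L$ to be a large constant multiple of $\ln(n/\eta)$, so that the second term is
at most $\eta/2$. The lemma follows because $\Lambda=2\kappa\lambda$ and, by
Proposition~\ref{prop:tau}(a), $n\le12\lambda$.
\end{proof}

\section{Conductance and \texorpdfstring{$\ell_0$}{l0}-isoperimetry}
\label{sec:conductance}
This section is independent of Sections~\ref{sec:trace}--\ref{sec:poincare}. Let $Q$
be an unconditional convex body with $Q\subseteq K$ and $K-K\subseteq DQ$, and write
$\norm y_*=\max_{v\in Q}\ip{v,y}$. Let $\delta$ be a concave Lipschitz function on $K$
such that
\begin{equation}\label{eq:deltaQ}
 \delta=0\text{ on }\partial K,\qquad\delta(0)\ge1,\qquad
 \norm{\nabla\delta}_*\le1\text{ almost everywhere.}
\end{equation}
The function $1-\norm x_K$ always has these properties. Put
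$\psi=\min\{1,4n\delta\}$ and $d\mu=\psi\,d\pi_K$. By concavity, $\psi=1$ on
$(1-\frac1{4n})K$, so $\mu(K)\ge3/4$.

\begin{lemma}\label{lem:knothe}
Let $f,f_1,\dots,f_n$ be functions on $K$ that are bounded above and below by positive
constants, with $f_i$ constant on $i$-chords. Let $\bar f=\int f\,d\mu/\mu(K)$. Then
\[
 \int f\ln\frac f{\bar f}\,d\mu\le\sum_i\int\Big(f\ln\frac f{f_i}-f+f_i\Big)d\mu
 +D\int\big\lVert\big((f-f_i)\,\partial_i\psi\big)_{i}\big\rVert_*\,d\pi_K .
\]
\end{lemma}
\begin{proof}
Let $T$ be the Knothe map from $(f/\bar f)\mu$ to $\mu$ (Fact~\ref{f:knothe}), and put
$v(x)=T(x)-x\in DQ$. Almost everywhere,
$\psi(T)\prod_i\partial_iT_i=\psi f/\bar f$. Since $\ln\psi$ is concave,
$\ln\psi(T)-\ln\psi\le\ip{v,\nabla\psi}/\psi$. Therefore
\[
 \psi f\ln(f/\bar f)\le\sum_i\big(\psi f\ln\partial_iT_i+fv_i\,\partial_i\psi\big).
\]
For all $y>0$ we have $f\ln y\le f_i(y-1)+f\ln(f/f_i)-f+f_i$. Taking
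$y=\partial_iT_i$, we see that the $i$th summand is at most
\[
 f_i\,\big(\psi\,\partial_iv_i+v_i\,\partial_i\psi\big)
 +\psi\big(f\ln(f/f_i)-f+f_i\big)+(f-f_i)\,v_i\,\partial_i\psi .
\]
On an $i$-chord, $T_i$ is bounded and non-decreasing, and $\psi$ vanishes at both ends.
Integration by parts along the chord thus gives
$\int\psi\,\partial_iv_i\le\int\psi\,dv_i=-\int v_i\,\partial_i\psi$. So the first term
has non-positive integral. Summing the other two terms over $i$ and integrating proves
the lemma.
\end{proof}

\begin{lemma}\label{lem:l1}
Let $A\subseteq K$ satisfy $0<\pi_K(A)\le1/2$. Let $a_i:K\to[0,1]$ be constant on
$i$-chords, and put
\[
 J=\int\Big(\sum_i|1_A-a_i|
 +4nD\,\big\lVert\big((1_A-a_i)\,\partial_i\delta\big)_i\big\rVert_*\Big)\,d\pi_K .
\]
Then $\pi_K(A)\le17J$. If moreover $a_i\ge1_A$ almost everywhere for each $i$, then
\[
 \pi_K(A)\min\{n,\ln(e/\pi_K(A))\}\le7J .
\]
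\end{lemma}
\begin{proof}
We first compare $\pi_K(A)$ with $\mu(A)$, using the vector field $-\psi(x)\,x$. Where
$\delta<1/(4n)$, concavity gives $-\ip{x,\nabla\delta}\ge\delta(0)-\delta(x)\ge3/4$.
Since $1_{\{\delta<1/(4n)\}}\ge1-\psi$, almost everywhere on $K$ we have
\[
 \dv(-\psi x)\ge3n\,1_{\{\delta<1/(4n)\}}-n\psi\ge3n-4n\psi .
\]
The function $\partial_i(\psi x_i)$ integrates to zero on each $i$-chord, and
$x\in DQ$ for $x\in K$. Hence
\[
 3n\,\pi_K(A)-4n\,\mu(A)\le-\sum_i\int(1_A-a_i)\,\partial_i(\psi x_i)\,d\pi_K\le J .
\]
In other words,
\begin{equation}\label{eq:radial}
 \pi_K(A)\le\frac43\,\mu(A)+\frac J{3n}.
\end{equation}

Put $\alpha=\mu(A)/\mu(K)$, so that $\alpha\le\frac43\pi_K(A)\le\frac23$. Apply
Lemma~\ref{lem:knothe} with $f=1+1_A$ and $f_i=1+a_i$. Since
$f\ln(f/f_i)-f+f_i\le(f-f_i)^2/f_i\le|1_A-a_i|$, the right side is at most $J$. The
second derivative of $y\ln y$ is at least $1/2$ on $[1,2]$. So the left side is at
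least
\[
 \frac14\int(f-\bar f)^2d\mu=\frac14\,\mu(A)(1-\alpha)\ge\frac{\mu(A)}{12}.
\]
With \eqref{eq:radial}, this proves the first claim.

For the second claim, take $f=\zeta+1_A$ and $f_i=\zeta+a_i$ with $\zeta>0$. Now
$f\le f_i$, so $f\ln(f/f_i)\le0$, and the right side is again at most $J$. Letting
$\zeta\downarrow0$ gives $\mu(A)\ln(1/\alpha)\le J$. Since $\pi_K(A)\le1/2$, we have
$\ln(1/\alpha)\ge\ln\frac{3}{4\pi_K(A)}\ge\frac15\ln\frac e{\pi_K(A)}$. The claim
follows from \eqref{eq:radial}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:iso}]
After translating and scaling, $Q\subseteq K$ and $K-K\subseteq DQ$ with $D=2R/r$. Take
$\delta=1-\norm x_K$. Let $a_i$ be $1$ on the $i$-chords that meet $A$ in positive
length, and $0$ on the others. Almost everywhere, $0\le a_i-1_A\le1_{\partial_0A}$.
Since $Q$ is unconditional, $\norm\cdot_*$ is monotone in the absolute values of the
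coordinates. Hence $J\le(n+4nD)\,\pi_K(\partial_0A)\le5nD\,\pi_K(\partial_0A)$. The
second part of Lemma~\ref{lem:l1} gives the theorem.
\end{proof}

\begin{lemma}\label{lem:conductance}
Let $B_\infty\subseteq K\subseteq RB_\infty$ and $w=\one$, and let $\delta$ be any depth
with $\delta(0)\ge1$. Whenever $0<\pi_K(A)\le1/2$, the walk guided by $\delta$ satisfies
\[
 \Dir(1_A)\ge\frac{\pi_K(A)}{544\,nR}.
\]
\end{lemma}
\begin{proof}
Take $Q=B_\infty$ and $D=2R$. Then $\norm\cdot_*$ is the $\ell_1$ norm, and
\eqref{eq:deltaQ} holds. Let $a_i=E_i1_A$. On each $i$-chord, the $p_i$-weighted averages
of $|1_A-a_i|$ and $(1_A-a_i)^2$ are $2a_i(1-a_i)$ and $a_i(1-a_i)$. Thus
\[
 J=\sum_i\int\big(1+8nR|\partial_i\delta|\big)\,|1_A-a_i|\,d\pi_K
 \le16nR\sum_i\int p_i\,|1_A-a_i|\,d\pi_K=32nR\,\Dir(1_A).
\]
Now apply the first part of Lemma~\ref{lem:l1}.
\end{proof}

\section{Lower bounds for coordinate walks}\label{sec:lower}
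Our lower bounds rest on the standard fact that a reversible chain moves a real
function at most diffusively; see Ball~\cite{Ball}.

\begin{lemma}\label{lem:diffusive}
Let $P$ be reversible with respect to $\pi_K$, and let $(X_k)$ be the stationary chain.
Let $F:K\to\R$ be bounded. Suppose that $F(X_0)$ has a density bounded by $1/b$, and that
$\E(F(X_1)-F(X_0))^2\le d$. Then $T_P(2,1/4)\ge b^2/(1024\,d)$.
\end{lemma}
\begin{proof}
Since $1-y^k\le k(1-y)$ on $[-1,1]$, the spectral theorem gives
$\E(F(X_k)-F(X_0))^2\le kd$. Let $m$ be a median of $F$, and start the chain from $\pi_K$
conditioned on $\{F\le m\}$. This start is $2$-warm. By Markov's inequality, the set
$\{F>m+b/8\}$ has probability at most $128kd/b^2$ after $k$ steps. Its measure under
$\pi_K$ is at least $3/8$. So a distance of at most $1/4$ requires $128kd/b^2\ge1/8$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:instance}(i)]
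Let $F(x)=\sum_i\xi_is_ix_i$ attain the maximum in the definition of $\tau(K)$. By
Fact~\ref{f:density}, we may take $b=\sqrt{\tau(K)}$. Any coordinate move from $x$ changes
$F$ by at most $\max_is_i\ell_i(x)$. By Proposition~\ref{prop:chords} and a union bound,
$\E\max_i(s_i\ell_i)^2\le C\ln^2n$. Now apply Lemma~\ref{lem:diffusive}.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:worst}]
Let
\[
 K=B_\infty+[-(R-1),R-1]\,\one=\{x\in RB_\infty:\max_ix_i-\min_ix_i\le2\}.
\]
Suppose that $F(x+t\one)=F(x)+t$. On each line parallel to $\one$ that meets $K$, the
function $F$ is uniformly distributed on an interval of length at least $2R-2\ge R$. So
we may take $b=R$.

First let $F(x)=\frac1n\sum_ix_i$. Every $i$-chord has length at most $4$, so we may take
$d=16/n^2$ for any coordinate walk. This gives the bound $cn^2R^2$.

For CHR, let $F(x)=\max_jx_j$ and $F_i(x)=\max_{j\ne i}x_j$. Let $Y$ be obtained from
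$X\sim\pi_K$ by resampling coordinate $i$ uniformly on its chord. Then $Y\sim\pi_K$ and
$F_i(Y)=F_i(X)$. Since $F\ge F_i$,
\[
 \E(F(Y)-F(X))^2\le2\,\E(F(X)-F_i(X))^2=\frac2n\,\E[G^2].
\]
Here $G$ is the difference between the two largest coordinates of $X$, and the equality
holds by symmetry. Condition on the positions and values of the largest and smallest
coordinates. The other $n-2$ coordinates are then independent and uniform between these
values, so $\E[G^2]\le8/(n(n-1))$. The resulting bound is the same for every $i$. So we
may take $d=32/n^3$, whatever the fixed probabilities of the axes are.
\end{proof}

\section{Mixing time of the guided walk}\label{sec:final}
We can now prove the upper bounds. The following theorem, combined with
Proposition~\ref{prop:tau}(b), gives Theorem~\ref{thm:instance}(ii).

\begin{theorem}\label{thm:main}
For every convex body $K\subset\R^n$ and every $w\in(0,\infty)^n$,
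\[
 T_{\G_w}(M,\epsilon)\le C\,\lambda(K,w)\ln^2(nM/\epsilon)\ln^3(M/\epsilon).
\]
\end{theorem}
\begin{proof}
Let $Mh^{(k)}$ be the density after $k$ steps from an $M$-warm start. By reversibility,
$h^{(k+1)}=Ph^{(k)}$, so $0\le h^{(k)}\le1$. Put $v_k=\Var_{\pi_K}h^{(k)}$. Since $P$ is
positive semidefinite, $P^2\preceq P$, and hence $v_{k+1}\le v_k-\Dir(h^{(k)})$.

Take $\eta=(\epsilon/M)^2$, and let $\Theta\ge1$ be the coefficient of $\Dir$ in
Lemma~\ref{lem:wpi}. Then $v_{k+1}-\eta\le(1-1/\Theta)(v_k-\eta)$. So $v_k\le2\eta$ once
$k\ge\Theta\ln(1/\eta)$. The total variation distance from $\pi_K$ is then at most
$\frac M2\sqrt{v_k}\le\epsilon$.
\end{proof}

Since $p_i\le1$, the Dirichlet form of $\G_w$ is at most $n$ times that of CHR. The same
proof therefore applies to CHR with an extra factor of $n$. So the factor of $n$ by which
CHR falls behind in Theorem~\ref{thm:worst} is the largest possible, up to logarithms.

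\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:worst}]
We have $\delta_{\one}(0)\ge1$. By Lemma~\ref{lem:conductance} and Fact~\ref{f:cheeger},
$\G_{\one}$ has spectral gap $\gamma\ge c/(nR)^2$. As its transition operator is positive
semidefinite, the total variation distance after $k$ steps from an $M$-warm start is at
most $\frac12\sqrt M(1-\gamma)^k$. The same argument applies to the walk guided by
$1-\norm x_K$.
\end{proof}

\appendix
\section{Known results used in the proofs}\label{app}

\begin{fact}[\textbf{KLS inequality}, {\cite[Theorem 1.1]{BKL}}]\label{f:kls}
There is a universal constant $\kappa$ such that
$C_P(\Omega)\le\kappa\norm{\Sigma}_{\rm op}$ for every convex body $\Omega\subset\R^n$
whose uniform distribution has covariance matrix $\Sigma$.
\end{fact}
\noindent The proof in~\cite{BKL} builds on a criterion of Song and Zhang. The bound with
$\kappa=C\ln n$ is in~\cite{Kla}. Our estimates are linear in $\kappa$.

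\begin{fact}[\textbf{Neumann heat flow on a convex body}]\label{f:heat}
Let $\Delta$ be the Neumann Laplacian of a convex body $\Omega$, and let
$H_\theta=e^{\theta\Delta}$. No smoothness of $\partial\Omega$ is assumed.
\begin{enumerate}
\item[(a)] If $\phi$ is in the domain of $\Delta$, then $\phi\in H^2(\Omega)$,
$\ip{\nabla\phi,\nu}=0$ almost everywhere on $\partial\Omega$, and
$\sum_{i,j}\norm{\partial_i\partial_j\phi}^2\le\norm{\Delta\phi}^2$
\textup{\cite[Sections 3.1 and 3.2]{Gri}}.
\item[(b)] For bounded $f$, we have $\norm{H_\theta f}_\infty\le\norm f_\infty$ and
$\norm{\nabla H_\theta f}_\infty\le\theta^{-1/2}\norm f_\infty$
\textup{\cite[Section 6]{AGS2}}.
\item[(c)] For a bounded probability density $\rho$ with respect to $\pi_\Omega$, we have
$W_2^2(\rho,H_\theta\rho)\le\theta\Ent(\rho)$ \textup{\cite{AGS1}}.
\end{enumerate}
\end{fact}
\noindent Part (c) is the integrated form of the statement that the squared $W_2$-speed
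of the heat flow is at most the rate at which it dissipates entropy.

\begin{fact}[\textbf{Displacement convexity}, \cite{McC}]\label{f:mccann}
Let $(X,Y)$ be a $W_2$-optimal coupling of bounded densities $\rho_0$ and $\rho_1$ on a
convex body. For $0\le t\le1$, the point $(1-t)X+tY$ has a density $\rho_t$, and
$\Ent(\rho_t)\le(1-t)\Ent(\rho_0)+t\Ent(\rho_1)$.
\end{fact}

\begin{fact}[\textbf{Knothe map}, see {\cite[Section 2.3]{San}}]\label{f:knothe}
Let $\rho_0$ and $\rho_1$ be bounded functions with equal integrals on the interior of a
convex body $K$, both locally bounded away from zero. There is a map $T$ into $K$ that
pushes $\rho_0\,dx$ forward to $\rho_1\,dx$, such that $T_i$ depends only on
$x_1,\dots,x_i$ and is non-decreasing in $x_i$. It satisfies
$\rho_1(T)\prod_i\partial_iT_i=\rho_0$ almost everywhere.
\end{fact}

\begin{fact}[\textbf{Little Grothendieck inequality}, see \cite{Nes}]\label{f:groth}
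For every positive semidefinite $n\times n$ matrix $\Gamma$, there is $d\in\R^n$ with
$\diag(d)\succeq\Gamma$ and
$\sum_id_i\le\frac\pi2\max_{\xi\in\{-1,1\}^n}\xi^T\Gamma\xi$.
\end{fact}
\noindent This is the semidefinite programming dual of the usual statement.

\begin{fact}[\textbf{Log-concave densities}, see {\cite[Section 5]{LV}}]\label{f:density}
A non-zero linear function of a uniform point of a convex body has a log-concave density.
A log-concave density on $\R$ with variance $v$ is bounded by $1/\sqrt v$.
\end{fact}

\begin{fact}[\textbf{Cheeger's inequality}, \cite{LS}]\label{f:cheeger}
Let $\Dir$ be the Dirichlet form of a chain that is reversible with respect to $\pi_K$. If
$\Dir(1_A)\ge\Phi\,\pi_K(A)$ whenever $\pi_K(A)\le1/2$, then
$\Dir(h)\ge\frac{\Phi^2}8\Var_{\pi_K}h$ for all $h\in L^2(\pi_K)$.
\end{fact}

\end{document}
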